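\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{{\!\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Local Minima of $K$-means for Two Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With infinitely many samples from two spherical Gaussians, $2$-means finds the correct split from almost every starting direction. Whether a large finite sample is free of bad local minima has remained unclear, because the known tools for passing from the population to the sample need a smooth objective. We settle this question for two groups of equal size. Take $n$ points in $\R^d$ with unit noise and means at distance $2\mu$, and let $d$ and $n/d$ tend to infinity at arbitrary rates. For every fixed $\mu$, with high probability the objective has $(n/d)^{(1/2+o(1))d}$ strict local minima that misclassify exactly half of the points. Their number therefore grows with the sample size. We also find the sharp separation at which they disappear. With $S=\frac d2\log\frac nd$, the threshold is $\log\mu=S$ for the fixed points of Lloyd's algorithm and $\mu^2=S$ for those of Hartigan's method. Below each threshold we determine the exponent of the number of fixed points.
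\end{abstract}

\section{Introduction}

$K$-means clustering asks for a partition of $n$ points in $\R^d$ with the smallest within-cluster sum of squares. In practice it is attacked by local search. Lloyd's algorithm~\cite{lloyd} reassigns all points to their nearest centroids, and Hartigan's method~\cite{hartigan} moves one point at a time whenever the move lowers the cost. Each stops at the first fixed point it meets. A basic question is thus when the correct clustering is the \emph{only} fixed point.

With three or more Gaussian components, bad local minima occur already in the population objective~\cite{qzc}. For two components the known results are encouraging. Population $2$-means, in its symmetric form, converges to the correct split unless it starts orthogonally to the means~\cite{cdv}, and population EM behaves in the same way~\cite{xhm,dtz}. For the likelihood, Mei, Bai and Montanari~\cite{mbm} transfer the benign population landscape to samples of size $n\gtrsim d\log d$. Their proof rests on uniform convergence of Hessians, which is unavailable for the non-smooth $K$-means objective.

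Much less is known about $K$-means on a finite sample. Lu and Zhou~\cite{lz} prove that Lloyd's algorithm succeeds from a start slightly better than guessing, and that a random start suffices when the separation is of order $d^{1/4}$. These results do not describe the other fixed points. Hartigan's fixed points form a subset of Lloyd's~\cite{tv,sac}. The work closest to ours is by Lederman et al.~\cite{lederman}, following~\cite{ssl}. For two Gaussians with strong noise and $d$ much larger than $n$, they show that nearly every partition is fixed by Lloyd's algorithm, while Hartigan's method has no incorrect fixed point. They note that their thresholds are probably far from tight. Their bounds do not apply to the classical regime $n\gg d$.

This paper solves the problem in that regime, for both algorithms. Let the two means be at distance $2\mu$, let $d\to\infty$ and $n/d\to\infty$, and put $S=\frac d2\log\frac nd$. Theorems~\ref{thm:lloyd} and~\ref{thm:hartigan} give the following picture, with high probability.
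\begin{center}
\begin{tabular}{lll}
 & number of fixed points below the threshold & only the correct one if\\ \hline
Lloyd & $\exp(S-\log(1+\mu)+o(S))$ & $\log\mu\ge(1+\varepsilon)S$\\
Hartigan & $\exp(S-\mu^2+o(S))$ & $\mu^2\ge(1+\varepsilon)S$
\end{tabular}
\end{center}
Both counts are attained by partitions that cut each true group exactly in half. So no sample size makes the landscape benign at a fixed separation, and the separations needed by the two algorithms differ exponentially.

The lower bounds use the second moment method. Counting single-flip stable states by moments goes back to work on spin glasses and the Hopfield model~\cite{bm,gardner}, and stable states with a margin are treated rigorously for other models in~\cite{dgz,mss}. To pass from positive probability to high probability we use the conditioning method of Robinson and Wormald~\cite{rw,janson}, with spectral statistics in the role of cycle counts (cf.~\cite{banerjee}).

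\subsection{Illustrative Example}

The following calculation is heuristic and is not used in the proofs. Consider a hyperplane containing both means. It cuts each Gaussian in half, and it is a saddle point of the population objective when $\mu>0$. The normals of such hyperplanes form a sphere of dimension $d-2$, whose area is roughly $d^{-d/2}$. On a sample, one Lloyd step moves the normal by a random vector with entries of order $n^{-1/2}$. The density of that vector at zero is roughly $n^{d/2}$, so we expect $(n/d)^{d/2}=e^S$ fixed points. The Lloyd step is locally constant, and so each of them is a strict local minimum. The negative curvature of the saddle sits entirely in the kinks of the objective.

Hartigan's method escapes such a point unless a slab of width of order $\mu^2/n$ around the hyperplane is empty. This has probability about $e^{-\mu^2}$. For $d=100$ and $n=10^6$ the leading terms are $e^S=10^{200}$ and $\sqrt S\approx21$. These are also the leading-order values of $\mu$ needed by the two algorithms.

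\section{Background: $K$-means and Its Fixed Points}

\subsection{Two Gaussian Groups}

Let $n$ be a multiple of $4$. Put $\eta_i=1$ for $i\le n/2$ and $\eta_i=-1$ otherwise, and call these two index sets the \emph{groups}. With $p=d-1$, the data are
\[
x_i=(y_i,z_i)\in\R\times\R^p,\qquad y=\mu\eta+\xi,\qquad\mu\ge0 .
\]
The vector $\xi$ and the $n\times p$ matrix $Z$ with rows $z_i$ have independent standard normal entries. Any two spherical Gaussians with a common variance take this form after a similarity transformation.

All limits are along an arbitrary sequence of triples $(n,d,\mu)$ with
\[
d\to\infty,\qquad \alpha:=n/d\to\infty .
\]
Then $S=\frac d2\log\alpha$ satisfies $d+\log n=o(S)$. We write w.h.p.\ for ``with probability tending to one'', and $c,C$ for positive absolute constants. Throughout, $\zeta$ is a standard normal variable, $\varphi$ is its density, and $\gamma=(\E|\zeta|)^2=2/\pi$.

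\subsection{Lloyd's Algorithm and Hartigan's Method}

The objective is
\[
f(c_+,c_-)=\sum_{i=1}^n\min\big(\|x_i-c_+\|^2,\|x_i-c_-\|^2\big).
\]
A \emph{partition} is a non-constant $\sigma\in\{\pm1\}^n$. Its clusters have sizes $n_\pm$ and centroids $c_\pm$. Define
\[
D_i=\|x_i-c_{-\sigma_i}\|^2-\|x_i-c_{\sigma_i}\|^2
=2\sigma_i\ip{x_i-\tfrac12(c_++c_-)}{c_+-c_-}.
\]
We use three notions.
\begin{enumerate}
\item $\sigma$ is \emph{Lloyd-stable} if $D_i>0$ for all $i$.
\item $\sigma$ is \emph{Hartigan-stable} if moving a single point cannot lower the within-cluster sum of squares. By the update formula for that sum, this means
\begin{equation}\label{eq:hart}
D_i\ge\frac{\|x_i-c_{\sigma_i}\|^2}{n_{\sigma_i}-1}+\frac{\|x_i-c_{-\sigma_i}\|^2}{n_{-\sigma_i}+1}
\qquad\text{whenever }n_{\sigma_i}\ge2 .
\end{equation}
\item $\sigma$ is \emph{uninformative} if it sums to zero on each group. We write $\cB$ for the set of these partitions.
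\end{enumerate}
An optimal partition is Hartigan-stable, and almost surely every Hartigan-stable partition is Lloyd-stable.

\subsection{Standard Facts}

\begin{itemize}
\item[(F1)] A standard Gaussian vector in $\R^b$ has norm above $\sqrt b+s$ with probability at most $e^{-s^2/2}$. For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$~\cite{ds}.
\item[(F2)] For $n\ge2$ points in the plane, at most $n^2$ sign vectors are strictly separable by a line, and at most $2n$ by a line through the origin~\cite{cover}.
\item[(F3)] Marginals of log-concave densities are log-concave. A log-concave density on $\R^k$, $k\le4$, with covariance $\Sigma$ is at most $C/\sqrt{\det\Sigma}$~\cite{lv}. Log-concave densities that converge weakly to a non-degenerate Gaussian converge uniformly~\cite{cs}.
\item[(F4)] Let $X$ be a standard Gaussian $N\times p$ matrix with $p\to\infty$ and $N/p\to\infty$, and let $M=(X^\T X-NI)/\sqrt{Np}$. The empirical spectral law of $M$ tends to the semicircle law on $[-2,2]$~\cite{by}. Define polynomials by $P_k(2\cos s)=2\cos ks$. After deterministic centering, the variables $\operatorname{tr}P_k(M)/\sqrt{2k}$, $k\ge1$, converge in finite-dimensional distributions to independent standard normals~\cite{cp}.
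\end{itemize}
Put $r=\sqrt d+2\sqrt{\log n}$, so that $r^2=o(S)$. By (F1), the event
\[
\cG=\big\{\|Z\|\le2\sqrt n\ \text{ and }\ \|(\xi_i,z_i)\|\le r\text{ for all }i\big\}
\]
holds w.h.p.

\section{Function Analysis}

We disregard the degenerate local minima at which one center is nearest to no point. The next statement is essentially in~\cite{si}. We prove it by switching a single tied term, as Huang, Fu and Sidiropoulos~\cite{hfs} do for sums of truncated quadratics.

\begin{proposition}\label{prop:min}
Almost surely, the local minima of $f$ are exactly the centroid pairs of the Lloyd-stable partitions, and all of them are strict.
\end{proposition}
\begin{proof}
Near the centroids of a Lloyd-stable partition, $f$ equals a strongly convex quadratic that is minimized there. Conversely, let $(c_+,c_-)$ be a local minimum. Every nearest-center assignment $\sigma$ gives a quadratic upper bound that touches $f$ at this point. Its gradient must vanish, so $\sum_{\sigma_i=\pm1}(x_i-c_\pm)=0$. If some $x_j$ were tied, comparing the two assignments of $x_j$ would give $x_j=c_+=c_-$. Then all points would be tied and hence equal, which has probability zero. So there are no ties and $\sigma$ is Lloyd-stable.
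\end{proof}

The stability of a given partition is a two-dimensional matter. Fix $\sigma$ and let $H=n_+n_-/n$. Let $v$ be the unit vector with entries $v_i=\sigma_i\sqrt H/n_{\sigma_i}$, and define
\[
Z^\T v=Ru\quad(R>0,\ \|u\|=1),\qquad g=Zu=Rv+g^\perp .
\]
Let $\chi_p$ be the density of the norm of a standard Gaussian vector in $\R^p$.

\begin{lemma}\label{lem:plane}
The variables $R$, $g^\perp$, $y$ are independent, $R$ has density $\chi_p$, and $g^\perp$ is standard Gaussian on $v^\perp$. If $\sigma_i=1$ and $\sigma_j=-1$, then $v_i-v_j=H^{-1/2}$ and
\begin{equation}\label{eq:plane}
\tfrac12\sqrt H\,(D_i+D_j)=\ip vy(y_i-y_j)+R(g_i-g_j).
\end{equation}
\end{lemma}
\begin{proof}
The vector $Z^\T v$ is standard Gaussian and independent of $(I-vv^\T)Z$, and $g^\perp=(I-vv^\T)Zu$. For \eqref{eq:plane}, use $D_i+D_j=2\ip{x_i-x_j}{c_+-c_-}$ and $c_+-c_-=(\ip vy,Ru)/\sqrt H$.
\end{proof}

The dimension therefore enters only through the ratio $w(R)=\varphi(R)/\chi_p(R)$. By Stirling's formula,
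\begin{equation}\label{eq:w}
\frac1{w(R)}=\frac{2R^{p-1}}{\E|\zeta|^{p-1}}\asymp\Big(\frac{eR^2}{p-1}\Big)^{(p-1)/2}.
\end{equation}
This is increasing in $R$, and it equals $e^{S+o(S)}$ uniformly for $\sqrt n/2\le R\le2\sqrt n$.

\begin{lemma}\label{lem:transfer}
Assign measurably to each $(y,g)\in\R^n\times\R^n$ a set $\cP(y,g)$ of at most $n^2$ partitions. Let $\psi$ be a smooth function on an interval $J\subset(0,\infty)$ with $\psi'\ge1$. Then
\[
\sum_\sigma\PP\big(R\in J,\ \sigma\in\cP(y,g^\perp+\psi(R)v)\big)
\le n^2\sup_{R\in J}\frac{\varphi(R)}{w(R)\,\varphi(\psi(R))}.
\]
\end{lemma}
\begin{proof}
After the substitution $s=\psi(R)$, the term of $\sigma$ is at most the supremum times $\PP(\sigma\in\cP(y,g^\perp+\zeta v))$, with $\zeta$ independent. For every $\sigma$, the vector $g^\perp+\zeta v$ is standard Gaussian on $\R^n$ and independent of $y$. So these probabilities sum to the expected size of $\cP$.
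\end{proof}

\begin{lemma}\label{lem:geom}
Suppose that $\cG$ holds, $\mu>4r$, and $\sigma\ne\pm\eta$ is Lloyd-stable. Then each group meets both clusters, $|\ip vy|\le2rR/\mu$, and $\|x_i-c_\pm\|\ge\mu-3r$ for all $i$.
\end{lemma}
\begin{proof}
Suppose, by symmetry, that the negative group lies in the negative cluster. Then the positive cluster is a proper subset of the positive group. Take $j$ in that group but outside that cluster. We have $\|x_j-c_+\|\le2r$. The first coordinate of $c_-$ is at most $r$, so $\|x_j-c_-\|\ge\mu-2r>2r$. This contradicts stability.

Hence the bisector of $c_+,c_-$ meets both balls of radius $r$ around the means. Writing $c_+-c_-=(\Delta_1,\Delta_\perp)$, we get $(2\mu-2r)|\Delta_1|\le2r\|\Delta_\perp\|$, which gives the second claim. Since $\|\Delta_\perp\|\le2r$, it also gives $|\Delta_1|\le r$. The grand mean lies between the centroids and has norm at most $r$. So both centroids have first coordinate in $[-2r,2r]$, and the third claim follows.
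\end{proof}

\section{Counting the Local Minima}

We now construct many uninformative partitions with a prescribed margin. Until the end of the proof of Proposition~\ref{prop:many}, $Z$ denotes the \emph{centered} matrix with rows $z_i-\bar z$. Its columns are independent standard Gaussian vectors on $\one^\perp$. For $\sigma\in\cB$ we have $v=\sigma/\sqrt n$, and centering changes neither $R$ nor $u$.

Fix sequences $\kappa>0$ and $0<\tau\to0$ such that
\begin{equation}\label{eq:budget}
\Lambda:=\sqrt\gamma\,n\kappa+\log(1/\tau)\quad\text{satisfies}\quad\limsup\Lambda/S<1 .
\end{equation}
In particular $\kappa\le(\log\alpha)/\alpha$ eventually. Put $G=\PP(|\zeta|\ge\kappa)$ and $t=\PP(|\zeta|\le\tau)$, so that $G^nt=e^{-\Lambda+o(S)}$. Let $\beta(k)$ be the probability that $k$ independent uniform signs sum to zero. It vanishes for odd $k$, and $\beta(k)\sim\sqrt{2/(\pi k)}$ for even $k$.

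Let $A_\sigma$ be the event that $\sigma_ig_i\ge\kappa$ for all $i$, where $g=Zu$. Quantities belonging to a second partition $\sigma'$ carry a prime. We put $\rho=\ip v{v'}$ and $k=n(1-|\rho|)/2$, the Hamming distance from $\sigma'$ to $\{\pm\sigma\}$. Call $\sigma$ \emph{regular} if $|R/\sqrt n-\sqrt\gamma|\le\alpha^{-1/4}$ and
\begin{equation}\label{eq:reg}
\|(I-uu^\T)Z^\T v'\|\le\sqrt{1-\rho^2}\,\Big(\sqrt p+3\sqrt{k\log(3n/k)}\Big)
\quad\text{for all }\sigma'\in\cB\setminus\{\pm\sigma\}.
\end{equation}
We study the weighted count
\[
W=\sum_{\sigma\in\cB}w(R)\,\one\{A_\sigma,\ \sigma\text{ regular},\ |\ip v\xi|\le\tau\}.
\]

Let $Q_\sigma$ be the probability measure with density proportional to $w(R)\one_{A_\sigma}$. The weight replaces the density of $R$ by $\varphi$. Thus, under $Q_\sigma$ and given $u$:
\begin{itemize}
\item $g$ is standard Gaussian on $\one^\perp$, conditioned on $\sigma_ig_i\ge\kappa$ for all $i$;
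\item the $p-1$ columns of $Z$ in an orthonormal basis of $u^\perp$ are independent standard Gaussian vectors on $\{\one,v\}^\perp$, independent of $g$.
\end{itemize}

\begin{lemma}\label{lem:first}
The quantity $\E[w(R)\one_{A_\sigma}]$ does not depend on $p$, and it is asymptotic to $(G/2)^n/\sqrt{1-\gamma}$. Under $Q_\sigma$, the partition $\sigma$ is regular w.h.p., and
\begin{equation}\label{eq:planted}
R=\sqrt{\gamma n}+O_P(1+\kappa\sqrt n),\qquad\|g\|^2=n+O_P(\sqrt n+\kappa n).
\end{equation}
Consequently $\E W\sim G^n\,t\,\beta(n/2)^2/\sqrt{1-\gamma}=e^{-\Lambda+o(S)}$.
\end{lemma}
\begin{proof}
The expectation is the probability that a standard Gaussian vector on $\one^\perp$ satisfies $\sigma_ig_i\ge\kappa$ for all $i$. Let $\zeta_i$ be independent standard normals conditioned on $\zeta_i\ge\kappa$, and let $h$ be the density of $n^{-1/2}\sum_i\sigma_i\zeta_i$. By Bayes' rule the probability equals $(G/2)^nh(0)/\varphi(0)$. The central limit theorem and (F3) give $h(0)\to\varphi(0)/\sqrt{1-\gamma}$.

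Under $Q_\sigma$, the vector $g$ is $(\sigma_i\zeta_i)_i$ conditioned on having sum zero. By (F3), the normalized sum over either group has bounded density. So the law of the coordinates of $g$ in the other group is at most $C$ times their unconditioned product law. We have $\E\zeta_i=\sqrt\gamma+O(\kappa)$ and $\E\zeta_i^2=1+O(\kappa)$. Chebyshev's inequality in each group now gives \eqref{eq:planted}, and with it the first regularity condition.

Under $Q_\sigma$, the left side of \eqref{eq:reg} is $\sqrt{1-\rho^2}$ times the norm of a standard Gaussian vector in $\R^{p-1}$. By (F1), \eqref{eq:reg} fails with probability at most $\sum_{1\le k\le n/2}2\binom nk(3n/k)^{-9k/2}\to0$. Finally, $\xi$ is independent of $Z$ and $|\cB|=2^n\beta(n/2)^2$.
\end{proof}

For the second moment, fix $\sigma,\sigma'\in\cB$ with $\sigma'\neq\pm\sigma$. Let $\theta$ be the angle between $u$ and $u'$, and put
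\[
\Gamma=\frac{\sin\theta}{\sqrt{1-\rho^2}},\qquad
\omega_p=\Big(\int_0^\pi\sin^{p-2}\theta\,d\theta\Big)^{-1}\sim\sqrt{\frac p{2\pi}} .
\]
We also need an auxiliary experiment in the plane. Fix unit vectors $u,u'\in\R^2$ at angle $\theta$, let $q=\cos\theta$, and define their normals $u_\perp=(u'-qu)/\sin\theta$ and $u'_\perp=(u-qu')/\sin\theta$. Take independent standard Gaussian points $o_1,\dots,o_n\in\R^2$. Let $E_\theta$ be the event that $\sigma_i\ip{o_i}u\ge\kappa$ and $\sigma_i'\ip{o_i}{u'}\ge\kappa$ for all $i$. Given $E_\theta$, the points are independent and each is restricted to a convex wedge. Let $h_\theta$ be the log-concave density, given $E_\theta$, of
\[
(a,a',b)=n^{-1/2}\sum_i\big(\sigma_i\ip{o_i}{u_\perp},\ \sigma_i'\ip{o_i}{u'_\perp},\ o_i\big)\in\R^4 .
\]

\begin{lemma}\label{lem:pair}
For $F=F(\theta,R,R')\ge0$, let $I_p(F)=\E[w(R)w(R')\one_{A_\sigma\cap A_{\sigma'}}F]$, computed with $p$ columns. Then $I_p(F)=\pi\omega_p\,I_2(\Gamma^{p-2}F)$. If $F$ depends on $\theta$ alone, then
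\begin{equation}\label{eq:pair}
I_p(F)=(2\pi)^2\omega_p\int_0^\pi\Gamma^{p-2}F(\theta)\,\PP(E_\theta)\,h_\theta(0)\,d\theta .
\end{equation}
\end{lemma}
\begin{proof}
Condition on $(Z^\T v,Z^\T v')=(Ru,R'u')$ and integrate in polar coordinates. The product of $w(R)$, $R^{p-1}$ and the area of the unit sphere is $(2\pi)^{(p-1)/2}$. The angle between two uniform directions has density $\omega_p\sin^{p-2}\theta$. The Gaussian density of $(Z^\T v,Z^\T v')$ factors over the plane spanned by $u,u'$ and its complement. The complement contributes $(2\pi\sqrt{1-\rho^2})^{-(p-2)}$. The events $A_\sigma,A_{\sigma'}$ involve only the coordinates in the plane. Hence
\[
I_p(F)=2\pi\omega_p\int_0^\pi\!\Gamma^{p-2}\!\iint F\,\varphi_\rho(Ru,R'u')\,
\PP(A_\sigma\cap A_{\sigma'}\mid Ru,R'u')\,dR\,dR'\,d\theta,
\]
where the joint density $\varphi_\rho$ and the conditional probability are those for $p=2$. As $\omega_2=1/\pi$, the first claim follows.

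Centered planar data are the points $o_i$ conditioned on $b=0$, and the unconditioned density of $b$ at zero is $1/(2\pi)$. Integrating out $R,R'$ leaves the constraints $a=a'=0$, since $E_\theta$ already forces $R,R'>0$. By Bayes' rule the double integral equals $2\pi F(\theta)\PP(E_\theta)h_\theta(0)$.
\end{proof}

\begin{lemma}\label{lem:second}
$\limsup\E W^2/(\E W)^2\le1/(1-\gamma^2)$.
\end{lemma}
\begin{proof}
Every non-zero term of $W$ equals $e^{-S+o(S)}$ by \eqref{eq:w}. So the pairs $\sigma'=\pm\sigma$ contribute $e^{-S+o(S)}\E W$, which is $o((\E W)^2)$ by \eqref{eq:budget}. For every other pair,
\begin{equation}\label{eq:xi}
\PP\big(|\ip v\xi|\le\tau,\ |\ip{v'}\xi|\le\tau\big)\le\frac{(2\tau)^2}{2\pi\sqrt{1-\rho^2}}=\frac{(1+o(1))\,t^2}{\sqrt{1-\rho^2}},
\end{equation}
and $1-\rho^2\ge2k/n\ge2/n$. The left side of \eqref{eq:reg} equals $R'\sin\theta$. If both partitions are regular, then $R'\ge\sqrt n/2$, and so
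\begin{equation}\label{eq:Gamma}
\Gamma\le2\Big(\sqrt p+3\sqrt{k\log(3n/k)}\Big)\big/\sqrt n\le8 .
\end{equation}
We split the pairs at $\sin\theta=s_0:=(\log\alpha)^3/\alpha$.

\emph{Step 1: pairs with $\sin\theta<s_0$.}
If $k\le ns_0$, then \eqref{eq:Gamma} gives $\Gamma^2\le C(\log\alpha)^4/\alpha$. If $k>ns_0$, then $1-\rho^2>s_0$ and so $\Gamma^2\le s_0$. In both cases $\Gamma^{p-2}\le e^{-S+o(S)}$.

Apply the first claim of Lemma~\ref{lem:pair}, with $F$ the indicator of this bound and of $R'\ge\sqrt n/2$. For $p=2$ we then have $w(R')\le1$, and by (F2) at most $2n$ of the events $A_{\sigma'}$ occur. By Lemma~\ref{lem:first}, $\sum_{\sigma\in\cB}\E[w(R)\one_{A_\sigma}]\le CG^n$ also for $p=2$. With \eqref{eq:xi}, these pairs contribute at most $e^{-S+o(S)}G^nt^2$. This is $o((\E W)^2)$ by \eqref{eq:budget}.

\emph{Step 2: a formula for the remaining pairs.}
From now on $\sin\theta\ge s_0$, and all estimates are uniform in $\theta$. Let $\zeta,\zeta'$ be standard normals with correlation $q$, and put
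\[
G_\theta=\PP(|\zeta|\ge\kappa,|\zeta'|\ge\kappa),\qquad
\bar\rho=\E\big[\operatorname{sign}(\zeta\zeta')\,\big|\,|\zeta|\ge\kappa,|\zeta'|\ge\kappa\big].
\]
We sum $\PP(E_\theta)$ over $\sigma,\sigma'\in\cB$ as follows. With probability $G_\theta^n$, all points $o_i$ avoid the two strips of half-width $\kappa$. Given this, the numbers $m_1,m_2$ of points in the two groups whose two signs disagree are independent $\mathrm{Bin}(n/2,(1-\bar\rho)/2)$ variables. Given which points disagree, the signs $\sigma_i$ are independent and uniform. Both sign vectors lie in $\cB$ exactly when, in each group, $\sigma$ sums to zero on the agreeing points and on the disagreeing points. This has probability
\[
B=\prod_{j=1}^2\beta(m_j)\,\beta(n/2-m_j).
\]
In that case $\rho=1-2(m_1+m_2)/n$, and $h_\theta$ depends on the pair only through $\rho$. By \eqref{eq:pair}, \eqref{eq:xi}, \eqref{eq:Gamma} and Lemma~\ref{lem:first}, the remaining pairs contribute at most $(1+o(1))(\E W)^2\,\omega_p\int_{\sin\theta\ge s_0}\Psi(\theta)\,d\theta$, where
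\begin{equation}\label{eq:Psi}
\Psi(\theta)=\Big(\frac{G_\theta}{G^2}\Big)^n\,
\E\Big[\one\{\Gamma\le8\}\,\frac{\Gamma^{p-2}}{\sqrt{1-\rho^2}}\,\frac B{\beta(n/2)^4}\,(1-\gamma)(2\pi)^2h_\theta(0)\Big].
\end{equation}

\emph{Step 3: three estimates.}
We claim that
\begin{gather}
\bar\rho=\gamma\arcsin q+o(|q|),\qquad 1-\bar\rho^2\ge e^{-o(q^2)}\sin\theta,\label{eq:a}\\
1\le(G_\theta/G^2)^n\le e^{o(pq^2)},\label{eq:b}\\
h_\theta(0)\le C(\sin\theta)^{-4}(1-\rho^2)^{-1/2}.\label{eq:c}
\end{gather}

For \eqref{eq:a}, let $s_\kappa(x)=\operatorname{sign}(x)\one\{|x|\ge\kappa\}$, so that $G_\theta\bar\rho=\E[s_\kappa(\zeta)s_\kappa(\zeta')]$. With the sign function in place of $s_\kappa$, this expectation is $\gamma\arcsin q$. The odd function $s_\kappa-\operatorname{sign}$ has Gaussian $L^1$ norm at most $\kappa$ and $L^2$ norm at most $\sqrt\kappa$. By the Hermite expansion, a function of $\zeta$ and a function of $\zeta'$ have correlation at most $|q|$. Since $G_\theta\ge1-2\kappa$, we obtain
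\[
|\bar\rho-\gamma\arcsin q|\le C\min(\kappa,\sqrt\kappa\,|q|).
\]
Euler's product gives $\cos s\le1-\gamma^2s^2$ for $|s|\le\pi/2$, so $1-(\gamma\arcsin q)^2\ge\sin\theta$. Now \eqref{eq:a} follows, using the error bound $\sqrt\kappa|q|$ when $|q|\le1/2$, and $\kappa=o(s_0)$ otherwise.

For \eqref{eq:b}, note that $G_\theta-G^2$ is the covariance of $\one\{|\zeta|<\kappa\}$ and $\one\{|\zeta'|<\kappa\}$. Bounding the joint density shows that it is at most $\kappa^2/\sin\theta$. By the Hermite expansion it is also a power series in $q^2$ with non-negative coefficients and no constant term. Comparing with $|q|=1/2$ for smaller $|q|$, we get $0\le G_\theta-G^2\le C\kappa^2q^2/\sin\theta$. Finally, $n\kappa^2/s_0\le d/\log\alpha=o(p)$.

For \eqref{eq:c}, each wedge has probability $G_\theta(1\pm\bar\rho)/4\ge c\sin\theta$. Given $E_\theta$, every one-dimensional projection of $o_i$ thus has density at most $C/\sin\theta$, and hence variance at least $c\sin^2\theta$. The four linear forms $(a,a',b)$ have Gram determinant $1-\rho^2q^2\ge1-\rho^2$. So their covariance has determinant at least $c(\sin\theta)^8(1-\rho^2)$, and (F3) applies.

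\emph{Step 4: domination.}
Let $\nu=n(1-\bar\rho^2)/8$ be the variance of $m_j$. By \eqref{eq:a}, $\nu\ge cn\sin\theta\ge cd(\log\alpha)^3$. Put $T_j=(m_j-\E m_j)/\sqrt\nu$ and $T=|T_1|+|T_2|$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP(|T_j|\ge s)\le2e^{-s^2/3}\qquad(0\le s\le\sqrt\nu/2).
\end{equation}
The product of all the factors in \eqref{eq:Psi} is always at most $C^pn^C$. So the event $\max_j|T_j|>\sqrt\nu/2$ contributes at most $e^{-S}$ to $\Psi$, which is negligible.

Outside that event, all of $m_j$ and $n/2-m_j$ are at least $\nu/2\ge cn\sin\theta$. The factors inside the expectation, other than $\Gamma^{p-2}$, therefore multiply to at most $C(\sin\theta)^{-7}$. Moreover $|\rho-\bar\rho|\le2\sqrt\nu\,T/n$, so
\[
\frac{|\rho^2-\bar\rho^2|}{1-\bar\rho^2}\le\frac{|\bar\rho|\,T}{2\sqrt\nu}+\frac{T^2}{2n}\le\frac9{16}.
\]
Since $p/\nu\to0$ and $|\bar\rho|\le C|q|$, the middle expression multiplied by $p$ is $o(pq^2+T^2)$. With \eqref{eq:a} this gives
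\[
\Gamma^{p-2}\le(\sin\theta)^{(p-2)/2}\,e^{o(pq^2+T^2)} .
\]
Now use \eqref{eq:b} and $q^2\le-2\log\sin\theta$. The product of all the factors in \eqref{eq:Psi} is at most
\begin{equation}\label{eq:dom}
C(\sin\theta)^{p/4}\,e^{o(T^2)} .
\end{equation}
Substitute $q=x/\sqrt p$, so that $|d\theta|=dx/(\sqrt p\sin\theta)$ and $(\sin\theta)^{p/4-1}\le e^{-x^2/10}$. By \eqref{eq:bern} and \eqref{eq:dom}, we may pass to the limit under both the expectation and the integral in $x$.

\emph{Step 5: the limit.}
Fix $x$. The variable $U=\sqrt n(\rho-\bar\rho)$ is asymptotically standard normal. By the local limit theorem for binomials, the parities of $m_1,m_2$ are asymptotically uniform, independent of each other and independent of $U$. For bounded $T$, \eqref{eq:a} and \eqref{eq:b} give $\rho\to0$, $(G_\theta/G^2)^n\to1$, and
\[
\Gamma^{p-2}\to e^{-(1-\gamma^2)x^2/2},\qquad
B/\beta(n/2)^4=(4+o(1))\,\one\{m_1,m_2\text{ even}\}.
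\]

It remains to find $h_\theta(0)$. The wedges tend to quadrants, and opposite wedges contain equally many points. Hence $b$ has mean zero, and the covariance of $(a,a',b)$ tends to $(1-\gamma)I_4$. The mean of $\sigma_i\ip{o_i}{u_\perp}$ tends to $\sqrt\gamma$ for an agreeing point and to $-\sqrt\gamma$ for a disagreeing one. So $a$ has mean $(\sqrt\gamma+o(1))U+\sqrt n\,\bar a$, where $\bar a$ is the corresponding mean for a point conditioned only to avoid the strips. Integrating along $u_\perp$ first,
\[
G_\theta\,\bar a=\E\Big[s_\kappa(\zeta)\Big(\varphi\Big(\frac{\kappa-q\zeta}{\sin\theta}\Big)-\varphi\Big(\frac{\kappa+q\zeta}{\sin\theta}\Big)\Big)\Big]=O(\kappa|q|).
\]
Thus $\sqrt n\,\bar a=O(\kappa\sqrt\alpha)\to0$. The same holds for $a'$. The central limit theorem and (F3) give, uniformly for bounded $U$,
\[
(2\pi)^2h_\theta(0)=(1-\gamma)^{-2}e^{-\gamma U^2/(1-\gamma)}+o(1).
\]
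Since $\E e^{-\gamma\zeta^2/(1-\gamma)}=\sqrt{(1-\gamma)/(1+\gamma)}$, we conclude that
\[
\omega_p\int\Psi\,d\theta\ \to\ \int\frac{e^{-(1-\gamma^2)x^2/2}}{\sqrt{1-\gamma^2}}\,\frac{dx}{\sqrt{2\pi}}=\frac1{1-\gamma^2}.\qedhere
\]
\end{proof}

The limiting ratio exceeds one, so Chebyshev's inequality is not enough. The next lemma shows that the spectrum of the sample covariance accounts for all of the excess. Let $N=n-1$ and $M=(Z^\T Z-NI)/\sqrt{Np}$. Let $Y_j$ be $\operatorname{tr}P_{2j}(M)/\sqrt{4j}$, centered as in (F4).

\begin{lemma}\label{lem:spec}
Under $Q_\sigma$, the variables $Y_j$ converge in finite-dimensional distributions to independent normals with variance one and means $\delta_j=(-\gamma)^j/\sqrt j$.
\end{lemma}
\begin{proof}
We couple $\PP$ and $Q_\sigma$. Write $Z=[\,g\ \ Z_1]$ in an orthonormal basis of $\R^p$. Under $\PP$ use a fixed basis, and under $Q_\sigma$ use one that begins with $u$. Let $x,x'$ be standard Gaussian in $\R^{p-1}$, and let $\Omega$ be Wishart of size $p-1$ with $N-2$ degrees of freedom, all independent of each other and of $g$. By rotating the space in which the columns of $Z_1$ lie, we may take
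\[
\begin{array}{lll}
Z_1^\T g=\|g\|\,x,& Z_1^\T Z_1=xx^\T+x'x'^\T+\Omega&\text{under }\PP,\\[2pt]
Z_1^\T g=\sqrt{\|g\|^2-R^2}\;x,& Z_1^\T Z_1=xx^\T+\Omega&\text{under }Q_\sigma .
\end{array}
\]
Let $M_0=(\Omega-NI)/\sqrt{Np}$. By \eqref{eq:planted} and $\kappa\sqrt\alpha\to0$, the matrix $M$ differs from
\[
M^{(b)}=\begin{pmatrix}0&\sqrt{b/p}\;x^\T\\ \sqrt{b/p}\;x&M_0\end{pmatrix}
\]
by a matrix of rank at most $4$ and norm $o_P(1)$. Here $b=1$ under $\PP$ and $b=1-\gamma$ under $Q_\sigma$. All these matrices have norm $O_P(1)$ by (F1). So the difference changes the trace of a fixed polynomial by $o_P(1)$.

We now use formal power series in $s$, with $\hat s=s/(1+s^2)$. By independence and (F4), $x^\T M_0^kx/p$ tends in probability to the $k$th semicircle moment. The generating function of these moments at $\hat s$ is $1+s^2$. Hence, coefficient by coefficient,
\[
\frac{\det(I-\hat sM^{(b)})}{\det(I-\hat sM_0)}
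=1-\frac{b\hat s^2}p\,x^\T(I-\hat sM_0)^{-1}x\ \to\ \frac{1+(1-b)s^2}{1+s^2}.
\]
The identity $-\log(1-\lambda s+s^2)=\sum_{k\ge1}P_k(\lambda)s^k/k$ then gives
\[
\sum_{k\ge1}\frac{s^k}k\big(\operatorname{tr}P_k(M^{(1-\gamma)})-\operatorname{tr}P_k(M^{(1)})\big)\ \to\ -\log(1+\gamma s^2).
\]
So $\operatorname{tr}P_{2j}(M)$ is shifted by $2(-\gamma)^j+o_P(1)$, and (F4) completes the proof.
\end{proof}

\begin{proposition}\label{prop:many}
Assume \eqref{eq:budget}. Then w.h.p.\ at least $e^{S-\Lambda-o(S)}$ partitions $\sigma\in\cB$ are regular and satisfy $A_\sigma$ and $|\ip v\xi|\le\tau$.
\end{proposition}
\begin{proof}
Let $L=W/\E W$. Under the measure $L\,d\PP$, the law of $Z$ is a mixture of the laws $Q_\sigma$, each conditioned on an event of probability $1-o(1)$. So Lemma~\ref{lem:spec} holds under that measure too.

Put $V_m=\sum_{j\le m}\delta_j^2$. This increases to $V=-\log(1-\gamma^2)$, and Lemma~\ref{lem:second} says that $\limsup\E L^2\le e^V$. For fixed $m$ and $A$, define
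\[
\tilde L=\min\Big(A,\ \exp\Big(\sum_{j\le m}\delta_jY_j-V_m/2\Big)\Big).
\]
This is a bounded continuous function of $Y_1,\dots,Y_m$. By (F4) and Lemma~\ref{lem:spec}, both $\E\tilde L^2$ and $\E L\tilde L$ converge, and both limits tend to $e^{V_m}$ as $A\to\infty$. Therefore
\[
\limsup_{A\to\infty}\ \limsup\ \E(L-\tilde L)^2\le e^V-e^{V_m}.
\]
For $\varepsilon>0$ we have $\PP(L\le\varepsilon)\le\PP(\tilde L\le2\varepsilon)+\E(L-\tilde L)^2/\varepsilon^2$. Taking the limit along the sequence, then $A\to\infty$, and then $m\to\infty$ gives
\[
\limsup\PP(L\le\varepsilon)\le\PP\big(e^{\sqrt V\zeta-V/2}\le2\varepsilon\big).
\]
The right side tends to zero with $\varepsilon$. So w.h.p.\ $W\ge\E W/n=e^{-\Lambda+o(S)}$, while each non-zero term of $W$ equals $e^{-S+o(S)}$.
\end{proof}

We return to the uncentered data and choose $\tau=1/(n(\mu+2r))$. For $\sigma\in\cB$ we have $\ip vy=\ip v\xi$ and $c_\pm=\bar x\pm(\ip v\xi,Ru)/\sqrt n$. On $\cG$ we also have $\|x_i-\bar x\|\le\mu+2r$. So on $\cG$, every partition supplied by Proposition~\ref{prop:many} satisfies, for all $i$,
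\begin{equation}\label{eq:margin}
D_i\ge4(\sqrt\gamma-\alpha^{-1/4})\kappa-4n^{-3/2},\qquad\|x_i-c_\pm\|\le\mu+3r .
\end{equation}

\begin{theorem}\label{thm:lloyd}
Suppose that $\log(1+\mu)/S\to\ell\in[0,\infty]$.
\begin{enumerate}
\item If $\ell<1$, then w.h.p.\ $f$ has $e^{(1-\ell+o(1))S}$ local minima. The number of uninformative local minima is also $e^{(1-\ell+o(1))S}$.
\item If $\ell>1$, then w.h.p.\ the true partition gives the only local minimum, up to exchanging the centers.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:min} we may count Lloyd-stable partitions. For the lower bound take $\kappa=1/n$. Then $\Lambda=\log(1+\mu)+O(\log n)$, so Proposition~\ref{prop:many} applies when $\ell<1$. By \eqref{eq:margin}, its partitions have $D_i>0$ for all $i$.

For the upper bounds we work on $\cG$, where $R\in J=(0,2\sqrt n]$ for every partition. By \eqref{eq:plane}, a Lloyd-stable $\sigma$ is strictly separable by a line for the points $(y_i,g_i)$. Apply Lemma~\ref{lem:transfer} with $\psi(R)=R$, taking $\cP(y,g)$ to be the set of strictly separable partitions. The expected number of Lloyd-stable partitions on $\cG$ is at most $e^{S+o(S)}$. Markov's inequality settles the case $\ell=0$.

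Now let $\ell>0$, so that $\mu$ exceeds every fixed power of $n$. Let $\sigma\ne\pm\eta$ be Lloyd-stable. If $i,j$ lie in the same group, with $\sigma_i=1$ and $\sigma_j=-1$, then \eqref{eq:plane} and Lemma~\ref{lem:geom} give $g_i-g_j>-4r^2/\mu>-1/n$. Adding $v/\sqrt n$ to $g$ raises this difference by $(nH)^{-1/2}\ge2/n$. So within each group, $\sigma$ is an increasing threshold function of $g+v/\sqrt n$. A given vector has at most $(n/2+1)^2\le n^2$ such partitions. Lemma~\ref{lem:transfer} with $\psi(R)=R+n^{-1/2}$ bounds the sum of the probabilities of these events by $e^{S+o(S)}$.

These events depend on $Z$ alone. Lemma~\ref{lem:geom} also requires $|\ip vy|\le4r\sqrt n/\mu$. This event is independent of $Z$, and it has probability at most $4r\sqrt n/\mu$ because $\ip vy$ is normal with variance one. Hence the expected number of Lloyd-stable $\sigma\ne\pm\eta$ on $\cG$ is at most $e^{S+o(S)}/\mu$. Markov's inequality gives the upper bound for $\ell<1$, and shows that w.h.p.\ there are none for $\ell>1$. Some stable partition always exists, so in the latter case it is $\pm\eta$.
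\end{proof}

The sequence of parameters was arbitrary, so the result is uniform in the sample size. Given $\mu$ and $\varepsilon>0$, there is a $d_0$ with the following property. For all $d\ge d_0$ and \emph{all} admissible $n\ge d_0d$, with probability at least $1-\varepsilon$ there are at least $(n/d)^{(1/2-\varepsilon)d}$ uninformative local minima.

These minima also have poor objective values. The between-cluster sum of squares of the partitions we constructed is $(\gamma+o(1))n$. For fixed $\mu$, that of the true partition is $(\mu^2+o(1))n$.

\section{Hartigan's Method for Two Spherical Gaussians}

Hartigan's condition \eqref{eq:hart} asks for a margin that grows like $\mu^2$. This removes the bad fixed points at an exponentially smaller separation.

\begin{theorem}\label{thm:hartigan}
Suppose that $\mu^2/S\to\ell\in[0,\infty]$.
\begin{enumerate}
\item If $\ell<1$, then w.h.p.\ there are $e^{(1-\ell+o(1))S}$ Hartigan-stable partitions. The number of uninformative ones is also $e^{(1-\ell+o(1))S}$.
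\item If $\ell>1$, then w.h.p.\ $\pm\eta$ are the only Hartigan-stable partitions. Hartigan's method then returns the true partition from every start and for every order of moves.
\end{enumerate}
\end{theorem}
\begin{proof}
For the lower bound, fix $\varepsilon>0$ with $(1+\varepsilon)\ell<1$ and take
\[
\kappa=\frac{(1+\varepsilon)(\mu+3r)^2}{\sqrt\gamma\,n}.
\]
Then $\Lambda/S\to(1+\varepsilon)\ell$, so Proposition~\ref{prop:many} applies. By \eqref{eq:margin}, its partitions have $D_i\ge4(1+\varepsilon-o(1))(\mu+3r)^2/n$. The right side of \eqref{eq:hart} is at most $(4+o(1))(\mu+3r)^2/n$. So they are Hartigan-stable, and we let $\varepsilon\to0$.

For $\ell=0$ the upper bound follows from Theorem~\ref{thm:lloyd}. Let $\ell>0$. Then $\mu/r\to\infty$, and $\lambda:=(\mu-3r)^2\sim\mu^2$. Work on $\cG$, and let $\sigma\ne\pm\eta$ be Hartigan-stable. By Lemma~\ref{lem:geom}, $n_\pm\ge2$. For $\sigma_i=1$ and $\sigma_j=-1$, that lemma and \eqref{eq:hart} give
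\[
D_i+D_j\ge\lambda\Big(\frac1{n_+-1}+\frac1{n_++1}+\frac1{n_--1}+\frac1{n_-+1}\Big)>\frac{2\lambda}H .
\]
By \eqref{eq:plane},
\begin{equation}\label{eq:gap}
\ip vy(y_i-y_j)+R(g_i-g_j)>\lambda/\sqrt H .
\end{equation}
Replacing $g$ by $g-(\lambda/R)v$ lowers the left side by exactly $\lambda/\sqrt H$. So $\sigma$ remains strictly separable for the points given by $(y,\,g^\perp+(R-\lambda/R)v)$. Averaging \eqref{eq:gap} over $i$ and $j$ gives $\ip vy^2+R^2>\lambda$. With Lemma~\ref{lem:geom}, this yields $R^2\ge2\lambda/3$ eventually.

Apply Lemma~\ref{lem:transfer} with $\psi(R)=R-\lambda/R$. The expected number of such $\sigma$ on $\cG$ is at most
\[
n^2\sup_{2\lambda/3\le R^2\le4n}\ \frac1{w(R)}\exp\Big(-\lambda+\frac{\lambda^2}{2R^2}\Big),
\]
and it is zero if the range is empty. Fix $\varepsilon\in(0,1)$. If $R^2\le\lambda/\varepsilon$, then $1/w(R)\le e^{o(\lambda)}$ by \eqref{eq:w}, since $\lambda/p\to\infty$, and the exponential is at most $e^{-\lambda/4}$. If $R^2>\lambda/\varepsilon$, the product is at most $e^{S+o(S)-(1-\varepsilon)\lambda}$. The expectation is therefore at most
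\[
e^{-\lambda/5}+e^{S+o(S)-(1-\varepsilon)\lambda}.
\]
Markov's inequality, with $\varepsilon$ arbitrarily small, gives both remaining bounds. Finally, each move of Hartigan's method lowers the cost, so every run ends at a Hartigan-stable partition.
\end{proof}

The threshold $\mu^2=\frac d2\log\frac nd$ increases with $n$. At a given separation, Hartigan's method can thus be correct from every start on a moderate sample and lose this property when more data are collected.

\section{Conclusion}

For two equal Gaussian groups and $1\ll d\ll n$, we determined the exponent of the number of fixed points of Lloyd's algorithm and of Hartigan's method, and the sharp separation beyond which only the correct one remains. The saddle points of the population objective turn into a growing family of strict local minima of the sample objective. The transfer principle for smooth losses therefore fails for $K$-means in its simplest model.

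The results count fixed points and do not measure their basins of attraction, so they are consistent with guarantees for random or spectral initialization. Our construction uses the fact that each group can be halved exactly. We have not treated other group sizes, the critical case $\ell=1$, or bounded $n/d$.

\end{document}
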